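\documentclass[a4paper,runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\close}[1]{#1{\downarrow}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\bwd}{\mathrm{bwd}}
\newcommand{\fwd}{\mathrm{fwd}}
\newcommand{\Near}{\mathrm{Near}}
\newcommand{\cls}[1]{\ensuremath{\mathbf{#1}}}
\DeclareMathOperator*{\opt}{opt}

\title{The Memory of Downset-Based Parity Game Solving: A Square Root in the
Exponent Is Achievable and Conditionally Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Memory of Downset-Based Parity Game Solving}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Cadilhac, Fl\"ugel, P\'erez, and Rao solve parity games by iterating an operator
on downward-closed sets of vectors, and they compare data structures for these
sets. We ask how much memory any data structure could save when all sets are
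updated synchronously, as in their definition. For games with $n$ vertices and
priorities at most $2d$, the worst-case memory of lists, $k$-d trees, and
(covering) sharing trees is $n^{\Theta(d)}$ for fixed $d$, and $2^{\Theta(n)}$ in
general. We show that $n^{O(\sqrt d)}$ and $2^{O(\sqrt n)}$ bits suffice if
running time is unrestricted. Up to the constants in the exponents, no data
structure does better, unless every language decidable in time $2^{O(m)}$ is
decidable in space $2^{\varepsilon m}$ for all $\varepsilon>0$. The same
construction shows that it is \cls{EXPTIME}-complete to decide whether the
iteration stops within a number of steps given in binary. Hence, polynomial
memory is achievable if and only if $\cls{PSPACE}=\cls{EXPTIME}$. In contrast,
membership in the limit of the iteration is \cls{PSPACE}-complete.

\keywords{Antichain algorithms \and Parity games \and Space complexity}
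\end{abstract}

\section{Introduction}

Many verification algorithms compute a fixed point over an exponentially large
state space. When the sets they visit are downward closed, one hopes that a
suitable data structure will keep them small. A lower bound for one data
structure does not end this hope, since the next one may compress better. To
know how far such an algorithm can be improved, one needs bounds that do not
depend on the representation.

Cadilhac, Fl\"ugel, P\'erez, and Rao~\cite{CFPR} study lists, $k$-d trees,
sharing trees~\cite{Zam}, and covering sharing trees~\cite{DRV} as
representations of downsets of natural vectors. In their Section~6.2 they give a
downset-based algorithm for parity games, into which any of these can be
plugged, and they measure its time and memory with each. The downsets in their
experiments are tiny: out of more than a billion, fewer than a million have
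three or more maximal elements. They do not analyze the worst case of this
algorithm.

The algorithm keeps one counter per odd priority. It builds on a reduction of
Bernet, Janin, and Walukiewicz~\cite{BJW}, in the form given by Doyen and
Raskin~\cite{DR}, and it is a relative of small progress measures~\cite{Jur}.
Progress measures are ordered lexicographically, so one vector per vertex is
enough. Downsets use the product order instead. Parity games themselves are
solvable in quasi-polynomial time~\cite{CJKLS}, and polynomial bounds have
recently been reported~\cite{Poly}. One might therefore expect these downsets to
have enough structure for some data structure to handle them in polynomial
memory.

The closest earlier results concern the outcome of other iterative algorithms.
Predicting it is \cls{PSPACE}-complete for all-switches strategy improvement on
parity games~\cite{FS}, and \cls{EXPTIME}-complete for value iteration on Markov
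decision processes~\cite{BKNPS}. The latter result stores a computation in
numbers with exponentially many bits. Hardness is also known for games with
several targets~\cite{FH} and for games with independently reloaded
resources~\cite{BCKN}. Our setting is more constrained in three ways. Counters
are at most $n$. Resetting a counter resets all lower ones. Finally, the bound on
a counter equals the number of vertices that increment it, so every gadget that
uses a counter also loosens its bound.

\paragraph{Our contributions.}
We determine the least memory with which the iteration of~\cite{CFPR} can be
carried out, up to a constant factor in the exponent and under a standard
hypothesis. The four data structures above need $(2+n/d)^{\Omega(d)}$ bits in the
worst case (Section~\ref{sec:explicit}). The nesting of resets can be exploited
to run the iteration in $(2+n/d)^{O(\sqrt d)}$ bits, at a large cost in time
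(Section~\ref{sec:upper}). For comparison, the general simulation of time $t$ in
space $O(\sqrt{t\log t})$ by Williams~\cite{Wil} would only halve the exponent.
Our main result is that $\sqrt d$ is optimal among all data structures, assuming
that some language decidable in time $2^{O(m)}$ requires exponential space
(Section~\ref{sec:lower}). It follows from a reduction which also shows that
predicting the iteration is \cls{EXPTIME}-complete. Finally, we show that
membership in the fixed point is only \cls{PSPACE}-complete
(Section~\ref{sec:fix}).

\section{Preliminaries}

Vectors in $\mathbb N^d$ are ordered componentwise, and $e_i$ is the $i$-th unit
vector. We write $\close{A}$ for the set of vectors in $\mathbb N^d$ that are
below some element of $A$. A \emph{downset} is a set $A$ with $\close A=A$.
Logarithms are in base $2$.

A \emph{parity game} is a tuple $(V_0,V_1,E,p)$. The even player moves from $V_0$
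and the odd player from $V_1$. Every vertex of $V=V_0\uplus V_1$ has an outgoing
edge in $E$ and a priority $p(v)\in\mathbb N$. The even player wins a play if the
largest priority seen infinitely often is even. Let $n=|V|$. The
\emph{dimension} is $d=\lceil\max_v p(v)/2\rceil$, and we assume $1\le d\le n$.
The \emph{capacity} of counter $i$ is the number $n_i$ of vertices of priority
$2i-1$. We set
\[
 \BB=\prod_{i=1}^d\{0,\dots,n_i\},\qquad N=n\,|\BB|\le n(1+n/d)^d .
\]

\paragraph{The downset algorithm.}
If $p(u)=2i-1$, let $\bwd(c,u)=c-e_i$. If $p(u)=2i$, let $\bwd(c,u)$ be $c$ with
its first $i$ components replaced by $n_1,\dots,n_i$. The algorithm
of~\cite[Sec.~6.2]{CFPR} starts from $\mu_0(u)=\BB$ and computes
\[
 \mu_{t+1}(u)=\mu_t(u)\cap
 \begin{cases}
  \bigcup_{(u,v)\in E}\close{\bwd(\mu_t(v),u)}&\text{if }u\in V_0,\\
  \bigcap_{(u,v)\in E}\close{\bwd(\mu_t(v),u)}&\text{if }u\in V_1,
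 \end{cases}
\]
until it reaches a fixed point $\mu_*$.\footnote{In~\cite{CFPR}, a component $-1$
marks a counter whose overflow is unavoidable. As there, the sets $\mu_t(u)$ are
subsets of $\mathbb N^d$, so such a vector contributes nothing to a downward
closure.} The even player wins from $u$ exactly when $\mu_*(u)\ne\emptyset$.

\paragraph{Survival times.}
It is easier to reason forwards. If $p(u)=2i-1$, let $\fwd(c,u)=c+e_i$; we say
that $u$ \emph{increments} counter $i$. If $p(u)=2i$, let $\fwd(c,u)$ be $c$ with
its first $i$ components set to zero; we say that $u$ \emph{resets} these
counters. A \emph{position} is a pair $(u,c)\in V\times\BB$. It is \emph{fatal} if
$\fwd(c,u)\notin\BB$. Otherwise, the owner of $u$ moves to a position
$(v,\fwd(c,u))$ with $(u,v)\in E$.

\begin{definition}[Survival time]
The survival time $\tau(\pi)\in\mathbb N\cup\{\infty\}$ of a position $\pi$ is the
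largest number of moves that the even player can guarantee from $\pi$ before the
play stops at a fatal position.
\end{definition}

For a downset $A\subseteq\BB$ and $c\in\BB$, we have $c\in\close{\bwd(A,u)}$ if and
only if $\fwd(c,u)\in A$. Moreover, every iteration before the fixed point
removes at least one of the $N$ positions. Induction on $t$ gives the following.

\begin{proposition}\label{pro:tau}
We have $c\in\mu_t(u)$ if and only if $\tau(u,c)\ge t$. If $\tau(u,c)\ge N$, then
$\tau(u,c)=\infty$.
\end{proposition}

\paragraph{Algorithm analysis.}
An \emph{implementation} is a deterministic algorithm, with read-only access to
the game, that holds some representation of $\mu_0,\mu_1,\dots$ in turn and
decides at each step whether $\mu_t=\mu_{t+1}$. Its \emph{memory} is its work
space in bits. We restrict neither the representation nor the running time.

We consider two problems on a game and a number $T$ written in binary. The
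\emph{stopping problem} asks whether $\mu_T=\mu_{T+1}$. The \emph{emptiness
problem} asks whether $\mu_T(u)=\emptyset$ for a given vertex $u$. Any
implementation solves the stopping problem with $O(\log N)$ additional bits, by
counting its iterations.

Write $\cls{E}=\cls{DTIME}(2^{O(m)})$, where $m$ is the input length. Our
quantitative lower bounds for arbitrary implementations use the following
hypothesis.
\begin{equation}\tag{$\star$}\label{eq:hyp}
 \text{There are $\mathcal L\in\cls{E}$ and $\varepsilon>0$ such that
 $\mathcal L\notin\cls{DSPACE}(2^{\varepsilon m})$.}
\end{equation}

\section{List- and tree-based implementations}\label{sec:explicit}

Lists and $k$-d trees store every maximal element of a downset. A sharing tree
is a layered acyclic graph with one layer per coordinate, and it encodes the
vectors that label its full paths. We say it \emph{represents} the downward
closure of these vectors. This includes covering sharing trees, which may encode
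dominated vectors. All these structures fit in $(2+n/d)^{O(d)}$ bits. A matching
bound follows from the expander and rectangle arguments that are standard in
knowledge compilation (see~\cite{BCMS}).

\begin{proposition}\label{pro:explicit}
For all even $d\ge4$ and all $q\ge1$, there are a game of dimension $d$ with
$n=2+9qd/2$ vertices and a vertex $v_0$ such that $\mu_*(v_0)$ has
$(2+n/d)^{\Omega(d)}$ maximal elements. Every sharing tree representing
$\mu_*(v_0)$, in any order of the coordinates, has $(2+n/d)^{\Omega(d)}$ nodes.
\end{proposition}
\begin{proof}
There is a constant $\alpha>0$ such that, for all even $d\ge4$, some $3$-regular
graph on $\{1,\dots,d\}$ has at least $\alpha d$ edges across every partition into
equal halves~\cite{Bol}. At $v_0$, the odd player picks an edge $\{i,j\}$ of this
graph. Then, $q$ times in a row, the even player chooses between a fresh vertex
incrementing $i$ and a fresh vertex incrementing $j$. The play ends in a
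self-loop. All other priorities are $0$. Thus $n_i=3q$, and
\[
 \mu_*(v_0)=\{c\in\BB\mid c_i+c_j\le5q\text{ for every edge }\{i,j\}\}.
\]

Fix an order of the coordinates. An edge meets, or is joined by an edge to, at
most $12$ other edges. So the edges between the first and second halves contain
an induced matching of size $h\ge\alpha d/13$. For $a\in\{0,\dots,q\}^h$, define
$c^a$ as follows. On the $\ell$-th matching edge, it is $2q+a_\ell$ at the end in
the first half and $3q-a_\ell$ at the other end. Elsewhere it is $0$. The
matching is induced, so $c^a\in\mu_*(v_0)$ and some path of the sharing tree
dominates $c^a$.

Suppose the paths for $a\ne a'$ share a node in layer $d/2$. By symmetry, assume
$a_\ell>a'_\ell$ for some $\ell$. The first half of the path for $a$, followed by
the second half of the path for $a'$, has sum more than $5q$ on the $\ell$-th
edge. This is impossible, so layer $d/2$ has at least $(q+1)^h$ nodes. Applied to
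the trie of the maximal elements, this also bounds their number. Finally,
$2+n/d\le2+5q\le(q+1)^3$.\qed
\end{proof}

\section{A recomputation-based implementation}\label{sec:upper}

We now represent $\mu_t$ by the number $t$ alone and compute survival times on
demand. As in Savitch's theorem~\cite{Sav}, we save space by recomputing. We keep
a table only for a neighborhood of the current vector, and we make a recursive
call whenever a move leaves all tables. The difficulty is to choose small
neighborhoods for which the recursion is shallow.

\subsection{Growing neighborhoods}

Let $s=\lceil\sqrt d\,\rceil$ and $\lambda=\lceil n/d\rceil+1$. Then
$2\le\lambda\le2+n/d$ and $n\le\lambda s^2$.

We split the counters $1,\dots,d$ greedily into consecutive \emph{blocks}
$1,\dots,r$. Write $M_l$ for the total capacity of block $l$. A nonempty block is
closed when it has $s$ counters, or when adding the next counter would bring its
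total capacity above $\lambda s$. Every block is therefore a single counter or is
\emph{light}, meaning that it has at most $s$ counters and $M_l\le\lambda s$. At
most $s$ blocks are closed for the first reason. A block closed for the second
has $M_l+M_{l+1}>\lambda s$, so there are fewer than $2s$ of those. Hence
$r\le3s$.

Write $c[l]$ for the restriction of $c$ to block $l$, and $|c[l]|$ for the sum of
its components. For $0\le j\le r$, write $c\to_jc'$ if
\[
 c'[l]=0\ \text{ for all }l<j
 \qquad\text{and}\qquad
 c'[l]\ge c[l]\ \text{ for all }l>j .
\]
Every move satisfies $c\to_j\fwd(c,u)$ for some $j$. If $u$ resets counters
$1,\dots,i$ with $i\ge1$, take the block of counter $i$. Otherwise, take $j=0$.

\begin{definition}[Neighborhood]
The set $\Near(c)$ consists of all $c'\in\BB$ such that, for some $j$, we have
$c\to_jc'$ and $|c'[l]|-|c[l]|\le M_l/\lambda^{l-j}$ for all $l>j$.
\end{definition}

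Note that $c\in\Near(c)$. The allowed growth decays geometrically above block
$j$, which keeps neighborhoods small.

\begin{lemma}\label{lem:size}
For all $c\in\BB$, we have $|\Near(c)|\le\lambda^{O(s)}$.
\end{lemma}
\begin{proof}
Fix one of the $r+1$ values of $j$. Then $c'$ is determined by $c'[j]$ (if
$j\ge1$) and the differences $D_a=c'[j+a]-c[j+a]$ for $a\ge1$. There are at most
$\max\bigl(\binom{\lambda s+s}{s},\lambda s^2+1\bigr)=\lambda^{O(s)}$ choices for
$c'[j]$.

If block $j+a$ is light, then $D_a$ has at most $s$ components, with sum at most
$\rho=s/2^{a-1}$. The number of such vectors is at most
\[
 \binom{2s}{\lfloor\rho\rfloor}\le(2\mathrm es/\rho)^\rho\le2^{(a+2)s/2^{a-1}} .
\]
The product of these bounds over all $a\ge1$ is $2^{8s}$. If block $j+a$ is a
single counter, then $D_a\le s^2/2^{a-1}$. This leaves at most $s^2+1$ choices,
and only one when $a>1+2\log s$. Together, these blocks contribute a factor
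$2^{O(s)}$.\qed
\end{proof}

Next, a sequence that keeps avoiding all earlier neighborhoods must be short.

\begin{lemma}\label{lem:chain}
Let $c_1,c'_1,c_2,c'_2,\dots,c_h,c'_h$ be a sequence of vectors in $\BB$, each
related to the next by some $\to_j$. Suppose that $c_t,c'_t\notin\Near(c_{t'})$
whenever $t'<t$. Then $h\le(6\lambda)^{r+1}$.
\end{lemma}
\begin{proof}
Give each of the $2h-1$ steps of the sequence a \emph{level} $j$ for which
$\to_j$ holds. Let $g_j$ be one plus the number of steps of level at least $j$.
Thus $g_{r+1}=1$ and $g_0=2h$.

Fix $j$. Cut the sequence at every step of level more than $j$. Also cut it at
every step where, for some $l>j$ with $M_l>0$, the integer
\[
 \bigl\lfloor\lambda^{l-j}\,|c[l]|/M_l\bigr\rfloor\in\{0,\dots,\lambda^{l-j}\}
\]
increases. The steps of level at least $l$ split the sequence into $g_l$
segments, and this integer is nondecreasing within each of them. So the number of
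pieces is at most $g_{j+1}+\sum_{l>j}\lambda^{l-j}g_l$.

Within a piece, every block $l>j$ is componentwise nondecreasing, and its sum
grows by at most $M_l/\lambda^{l-j}$. Hence, a vector that ends a step of level
$j$ lies in the neighborhood of every earlier vector of its piece. Now, if $c_t$
or $c'_t$ comes after the third vector of a piece, then $c_{t-1}$ is in that piece
too. By assumption, such a vector cannot end a step of level $j$. So each piece
accounts for at most three steps of level $j$, and
\[
 g_j\le4g_{j+1}+3\sum_{l>j}\lambda^{l-j}g_l .
\]
Downward induction gives $g_j\le(6\lambda)^{r+1-j}$, because
$\frac4{6\lambda}+3\sum_{a\ge1}6^{-a}\le\frac13+\frac35<1$.\qed
\end{proof}

\subsection{The membership problem}

The function $f=\min(\tau,N)$ satisfies
\begin{equation}\label{eq:bell}
 f(\pi)=\begin{cases}
  0&\text{if $\pi$ is fatal,}\\
  \min\bigl(N,\,1+\opt_{\pi'}f(\pi')\bigr)&\text{otherwise.}
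 \end{cases}
\end{equation}
Here $\pi'$ ranges over the successors of $\pi$, and $\opt$ is $\max$ for the even
player and $\min$ for the odd player. A \emph{table} is a partial map from
positions to $\{0,\dots,N\}$. Algorithm~\ref{alg:eval} is first called with the
empty table.

\begin{algorithm}
\caption{Eval($\pi,F$), where $\pi=(u,c)$}\label{alg:eval}
\begin{algorithmic}[1]
\If{$\pi\in\operatorname{dom}F$}
  \State Return $F(\pi)$
\EndIf
\State $Y\gets(V\times\Near(c))\setminus\operatorname{dom}F$
\State $H\gets$ the all-zero table on $Y$
\For{$N$ times}
  \ForAll{$\eta\in Y$}
    \State $H'(\eta)\gets$ right-hand side of \eqref{eq:bell} at $\eta$, with
           Eval($\cdot,F\cup H$) in place of $f$
  \EndFor
  \State $H\gets H'$
\EndFor
\State Return $H(\pi)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Survival times can be computed in space $(2+n/d)^{O(\sqrt d)}$. Hence, there is
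an implementation, also supporting membership and emptiness tests, with this
much memory. The bound is at most $n^{O(\sqrt d)}$ (for $n\ge2$) and at most
$2^{O(\sqrt n)}$.
\end{theorem}
\begin{proof}
We start with correctness. Call two numbers \emph{$t$-close} if they are equal or
both at least $t$, and extend this pointwise to tables. On $t$-close arguments,
the right-hand side of~\eqref{eq:bell} gives $(t+1)$-close results. By induction
on $t$, this has two consequences.
\begin{itemize}
 \item Every table $F$ has a unique extension $f_F$ to all positions that
 satisfies~\eqref{eq:bell} outside $\operatorname{dom}F$. It is obtained by
 applying~\eqref{eq:bell} $N$ times to any extension.
 \item If $F$ and $F'$ have the same domain and are $t$-close, then so are $f_F$
 and $f_{F'}$.
\end{itemize}
We claim that Eval($\pi,F$) returns $f_F(\pi)$, by induction on the number of
positions outside $\operatorname{dom}F$. Assume $\pi\notin\operatorname{dom}F$, so
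that $\pi\in Y$. Let $H^*$ be the restriction of $f_F$ to $Y$. By uniqueness,
$f_{F\cup H^*}=f_F$. If $H$ is $t$-close to $H^*$, then the recursive calls return
values of $f_{F\cup H}$, which are $t$-close to those of $f_F$. So $H'$ is
$(t+1)$-close to $H^*$. After $N$ repetitions we have $H=H^*$, which proves the
claim. For the empty table, $f_F=\min(\tau,N)$.

We turn to space. The argument $F$ is the union of the tables $H$ on the stack,
so it need not be copied. Each call stores two tables with at most
$n\,|\Near(c)|$ entries of $O(d\log(n+1))$ bits. This is $\lambda^{O(s)}$ by
Lemma~\ref{lem:size} and $d\le n\le\lambda s^2$.

Consider $h$ nested calls that have all built a table. Let $c_t$ be the vector in
the argument of the $t$-th call, and let $c'_t$ be the vector of the position
$\eta$ that it is processing. Then $c'_t\in\Near(c_t)$, and one move leads from
$c'_t$ to $c_{t+1}$. In the $t$-th call, the domain of $F$ is
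$\bigcup_{t'<t}V\times\Near(c_{t'})$, and both positions lie outside it. So
Lemma~\ref{lem:chain} applies and $h\le\lambda^{O(s)}$. The total space is
$\lambda^{O(s)}$.

By Proposition~\ref{pro:tau}, the values $\min(\tau,N)$ determine $\tau$ and decide
membership. Emptiness of $\mu_t(u)$ means $\tau(u,0)<t$, and $\mu_t=\mu_{t+1}$
means that no position has survival time $t$. The last bound follows from
$\log(2+n/d)=O(\sqrt{n/d})$.\qed
\end{proof}

\section{Arbitrary implementations}\label{sec:lower}

We now show that survival times can encode a computation. The plan is to split
the counters into about $\sqrt d$ \emph{registers} of about $\sqrt d$ counters
each. A register can hold one configuration of a machine. Since counters only
grow, it can be rewritten only a bounded number of times, like a write-once
memory~\cite{RS}. When the lowest registers are used up, the configuration is
moved to the next register and those below it are reset. The number of steps is
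then exponential in the number of registers.

\subsection{Sweeping machines}

\begin{definition}[Sweeping machine]
A sweeping machine has an alphabet $\Gamma=\{0,\dots,q\}$ with $q\ge1$ and a finite
set $K$ of states, each owned by one of the players. It has an initial state
$\kappa_0$, a set of rejecting states, nonempty sets $\Delta(\kappa)\subseteq K$ for
$\kappa\in K$, and a map $\delta\colon K\times\Gamma\to K\times\Gamma$.
\end{definition}

A configuration consists of a state $\kappa$ and a word over $\Gamma$. In a
\emph{sweep}, the owner of $\kappa$ first picks a new state from $\Delta(\kappa)$.
Then $\delta$ is applied to each letter from left to right, updating the state and
the letter. The sweep is \emph{rejecting} if it ends in a rejecting state. The
machine \emph{survives} $t$ sweeps on $w$ if, from $(\kappa_0,w)$, the even player
can ensure that none of the first $t$ sweeps is rejecting.

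\begin{lemma}\label{lem:sweep}
For every $\mathcal L\in\cls{E}$, there are a sweeping machine and an integer
$\beta\ge1$ with the following property. From an input $\xi$ of length $m\ge1$ and
any $S\ge\beta m$, one can compute a word $w$ of length $S$ in time polynomial in
$S$. If $\xi\in\mathcal L$, the machine survives any number of sweeps on $w$.
Otherwise, it does not survive $2^{\beta S}$ sweeps.
\end{lemma}
\begin{proof}
Every language in \cls{E} is accepted by an alternating Turing machine in linear
space~\cite{CKS}. We may assume that it has one tape and, by adding a step
counter, that all branches halt within $2^{O(m)}$ steps. Let $w$ be the initial
tape, padded to length $S$, with flags on the first and last cells and a marker
on the scanned cell.

To simulate a step, one sweep copies the marked symbol into the state. A
transition is then picked by the even player in an existential state and by the
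odd player in a universal one. The next sweep rewrites the symbol. A marker can
be moved one cell to the right, cyclically, in at most two sweeps, by carrying it
in the state. A move to the left consists of $S-1$ moves to the right, counted by
a second marker that travels from the first cell to the last. Halting states are
made absorbing, and only the rejecting halting states are rejecting. Each step
takes $O(S)$ sweeps, so any large enough $\beta$ works.\qed
\end{proof}

\subsection{Growing the game}\label{sec:game}

Fix a sweeping machine, a word $w\in\Gamma^s$, and a number $r\ge1$. The letters
$s$ and $r$ are now free parameters. We add two nonrejecting states $\bot_0$ and
$\bot_q$ that write a constant letter forever:
\[
 \Delta(\bot_a)=\{\bot_a\},\qquad \delta(\bot_a,\cdot)=(\bot_a,a)
 \qquad\text{for }a\in\{0,q\}.
\]
Let $k$ be the number of states, including these two, and set
\[
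 b=k(q+1),\quad b_1=(r+1)b,\quad b_2=\dots=b_r=b,\quad
 R=\prod_{j=1}^r(b_j+1)-1 .
\]
Since $R+1\ge2(q+1)^r$, we have $R-1\ge(q+1)^r$.

\paragraph{Registers.}
The dimension is $d=r(2s+1)$. Register $j$ is the $j$-th group of $2s+1$
consecutive counters. It has a \emph{clock} $z_j$ and, for $1\le\ell\le s$, a
\emph{cell} $(j,\ell)$ made of two counters $x_{j,\ell}$ and $y_{j,\ell}$. We will
arrange that $z_j$ has capacity $b_j$ and that the other counters of the register
have capacity $qb_j$. A vertex of priority $2(j-1)(2s+1)$ resets exactly the
registers below $j$.

The two counters of a cell are complementary, a device familiar from Lipton's
lower bound for Petri nets~\cite{Lip}. A path \emph{writing} $a\in\Gamma$ in a cell
has $q$ vertices, which together add $(a,q-a)$ to its two counters. A path
\emph{reading} $a$ has $q$ vertices, which add $(q-a,a)$. Writing and then reading
the same letter thus adds $q$ to both counters.

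\paragraph{Rounds.}
There is a \emph{hub} vertex $(i,\kappa)$ for each register $i$ and state $\kappa$.
It indicates that the current word is in register $i$. A \emph{round} leads from
this hub to another one as follows. Unspecified priorities are $0$.
\begin{enumerate}
 \item At the hub, the even player picks a \emph{target} register $j$ such that
 $i=1$ or $j=1$.
 \item At a vertex $(i,j,\kappa)$, the owner of $\kappa$ picks a new state from
 $\Delta(\kappa)$.
 \item For $\ell=1,\dots,s$, with $\kappa$ denoting the current state:
 \begin{enumerate}
  \item at a vertex $(i,j,\ell,\kappa)$, the even player \emph{announces} a letter
  $a$;
  \item the play follows a path reading $a$ in cell $(i,\ell)$;
  \item at one further vertex, the odd player picks
  $\hat\kappa\in\{\kappa,\bot_0,\bot_q\}$;
  \item with $(\kappa',a')=\delta(\hat\kappa,a)$, the play follows a path writing
  $a'$ in cell $(j,\ell)$, and $\kappa'$ becomes the current state.
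 \end{enumerate}
 \item With $\kappa$ denoting the final state, a closing path of three vertices
 leads to the hub $(j,\kappa)$. Its first vertex increments $z_j$. Its second vertex
 increments $z_j$ again if $\kappa$ is rejecting, in which case the round is
 \emph{rejecting}. Its third vertex resets the registers below $j$.
\end{enumerate}
There is one reading path for each $(i,j,\ell,\kappa,a)$, one writing path for each
$(i,j,\ell,\kappa',a')$, and one closing path for each $(j,\kappa)$. Every round
takes exactly $L=s(2q+2)+5$ moves.

The first round is special and has target $1$. It is a path of $L$ vertices,
starting at a vertex $v_1$, that writes $w$ in register $1$, increments $z_1$ once,
and leads to the hub $(1,\kappa_0)$. Before it, we place a \emph{lead-in} path of
$2L$ vertices of priority $0$, which starts at $v_0$ and leads to $v_1$.

\paragraph{Capacities.}
For a fixed pair $(i,j)$, the reading paths contain $kq(q+1)/2=qb/2$ vertices
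incrementing any given cell counter of register $i$. The writing paths contain as
many for register $j$. A register other than the first is read in one pair and
written in one pair, which gives $qb$ vertices per cell counter. Register $1$ is
read in $r$ pairs and written in $r$ pairs. With the first round, this gives at
most $rqb+q\le qb_1$ vertices. Similarly, $z_j$ is incremented by at most $2k\le b$
vertices if $j\ge2$, and by at most $2k+1\le b_1$ vertices if $j=1$.

No count exceeds the intended capacity. We can therefore reach the capacities
exactly by adding isolated \emph{padding} vertices with self-loops. The game has
$O(rskq^2)$ vertices and can be built in time polynomial in this number.

The largest priority on every cycle is odd. Indeed, a cycle through hubs whose
highest target is $j$ increments $z_j$ and resets only lower registers. So the odd
player wins every play of the parity game, and the only question is how long the
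even player survives.

\subsection{The emptiness and stopping problems}

Call a round \emph{regular} if its target is the least $j$ with $z_j<b_j$ at the
start of the round. If such a $j$ exists, the even player may pick it: after a
round with target $i\ge2$ we have $z_1=0$, so $j=1$.

\begin{lemma}\label{lem:clock}
From any position, a play completes at most $R$ rounds. If it completes $R$
rounds, then they are all regular and nonrejecting, and after the last one
$z_j=b_j$ for all $j$. From $(v_1,0)$, after fewer than $R$ regular nonrejecting
rounds, some $z_j$ is below $b_j$.
\end{lemma}
\begin{proof}
Let $\omega_j=\prod_{i<j}(b_i+1)$ and $Z=\sum_j\omega_jz_j$. Then $0\le Z\le R$, and
$Z=R$ exactly when all clocks are full. A completed round with target $j$ adds
$\omega_j$ to $Z$, or $2\omega_j$ if it is rejecting. Its reset subtracts at most
$\sum_{i<j}\omega_ib_i=\omega_j-1$. So $Z$ grows by at least $1$, and by exactly $1$
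if and only if the round is regular and nonrejecting. All three claims
follow.\qed
\end{proof}

The even player could lie about the content of a cell. A lie need not cause an
overflow at once, and a later lie in the opposite direction could cancel it. The
states $\bot_0$ and $\bot_q$ let the odd player make any lie permanent.

\begin{lemma}\label{lem:sim}
The machine survives $R-1$ sweeps on $w$ if and only if $\tau(v_1,0)\ge RL$.
\end{lemma}
\begin{proof}
The inequality says that the even player can ensure that $R$ rounds are
completed. Call an announcement for cell $\ell$ \emph{true} if it equals the
$\ell$-th letter written in the previous round.

Suppose the play is at a hub $(i,\kappa)$, the last round wrote the word $u$, all
announcements so far were true, and no round was rejecting. We claim that, for all
$\ell$ and all $j\ne i$,
\begin{equation}\label{eq:inv}
 x_{i,\ell}=q(z_i-1)+u_\ell,\qquad y_{i,\ell}=qz_i-u_\ell,\qquad
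 x_{j,\ell}=y_{j,\ell}=qz_j .
\end{equation}
This holds after the first round. If it holds at a hub, then right after $a$ is
read in cell $(i,\ell)$ we have
\begin{equation}\label{eq:read}
 x_{i,\ell}=qz_i+(u_\ell-a),\qquad y_{i,\ell}=qz_i-(u_\ell-a).
\end{equation}
After a true announcement, both counters equal $qz_i$. The writes and the single
increment of the target's clock then restore~\eqref{eq:inv} for the next hub. This
includes the case where the target is $i$, since each cell is read before it is
written. Registers that are reset satisfy the last equation trivially.

Assume that the machine survives $R-1$ sweeps. The even player picks regular
targets, announces truthfully, and follows a surviving strategy of the machine
until the odd player picks $\bot_0$ or $\bot_q$. From then on, the state stays in
$\{\bot_0,\bot_q\}$. So none of the first $R$ rounds is rejecting, and each has a
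regular target by Lemma~\ref{lem:clock}. Take the clock values at the start of a
round. By~\eqref{eq:inv} and~\eqref{eq:read}, the cell counters of the target $j$
stay at most $q(z_j+1)\le qb_j$ during the round. Those of any other register $i$
stay at most $qz_i\le qb_i$. No counter overflows, and $R$ rounds are completed.

Now assume that the machine does not survive $R-1$ sweeps. As that game is finite,
the odd player has a strategy forcing a rejecting sweep among the first $R-1$. He
follows it, and picks $\hat\kappa=\kappa$, as long as all announcements are true. At
the first false announcement $a\ne u_\ell$, say in cell $(i,\ell)$, he picks $\bot_q$
if $a<u_\ell$ and $\bot_0$ if $a>u_\ell$. He keeps that state forever.

Suppose a play against this strategy completes $R$ rounds. By
Lemma~\ref{lem:clock}, they are all regular and nonrejecting. Hence some
announcement is false, since otherwise rounds $2,\dots,R$ would be $R-1$ sweeps
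played against his strategy. Consider the first false one, and assume $a<u_\ell$.
By~\eqref{eq:read}, we have
\[
 x_{i,\ell}>qz_i
\]
right after the read. From then on, every round with target $i$ writes $q$ in cell
$(i,\ell)$. This includes the current round if its target is $i$. Such a round adds
$q$ to $x_{i,\ell}$ before it adds $1$ to $z_i$. The inequality therefore persists
as long as register $i$ is not reset. But a regular round resets register $i$ only
when $z_i=b_i$, and $z_i=b_i$ also holds after round $R$. Either way,
$x_{i,\ell}>qb_i$ at some point, which is impossible. The case $a>u_\ell$ is the
same with $y_{i,\ell}$, since writing $0$ adds $q$ to that counter.\qed
\end{proof}

\begin{lemma}\label{lem:stop}
Let $T=(R+2)L$. The following are equivalent: the machine survives $R-1$ sweeps on
$w$; $\mu_T(v_0)\ne\emptyset$; and $\mu_T\ne\mu_{T+1}$.
\end{lemma}
\begin{proof}
We have $\tau(v_0,0)=2L+\tau(v_1,0)$. So the first two statements are equivalent by
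Lemma~\ref{lem:sim} and Proposition~\ref{pro:tau}.

At a padding vertex, the survival time is at most $qb_1<T$. From any other vertex
off the lead-in path, a play makes at most $L$ moves before its first hub. It then
completes at most $R$ rounds and makes fewer than $L$ further moves. So the
survival time is again less than $T$. On the lead-in path it is at most
$\tau(v_0,0)$, because the sets $\mu_t(u)$ are downsets. Thus, if $\mu_T(v_0)$ is
empty, then $\mu_T$ is empty everywhere and equals $\mu_{T+1}$. Otherwise, $\mu_T$ is
not the fixed point, since all survival times are finite.\qed
\end{proof}

It remains to choose the parameters.

\begin{theorem}\label{thm:lower}
The emptiness and stopping problems are \cls{EXPTIME}-complete, even for games in
which the largest priority on every cycle is odd. Moreover, assuming
\eqref{eq:hyp}, there is $\gamma>0$ such that:
\begin{enumerate}
 \item for every large enough fixed $d$, neither problem can be solved in space
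 $O(n^{\gamma\sqrt d})$ on games of dimension at most $d$;
 \item neither problem can be solved in space $O(2^{\gamma\sqrt n})$ on all games.
\end{enumerate}
\end{theorem}
\begin{proof}
Both problems are in \cls{EXPTIME}, since $N$ iterations on explicit sets suffice.

Let $\mathcal L\in\cls{E}$, and take the machine and the constant $\beta$ from
Lemma~\ref{lem:sweep}. Given an input $\xi$ of length $m$ and a number $s\ge1$, let
$g=\lceil\beta m/s\rceil$ and $S=gs$. Treat each group of $g$ consecutive letters
as one letter. This gives an equivalent sweeping machine with the same states, a
word of length $s$, and an alphabet of size $q+1=|\Gamma|^g\ge2^g$. Apply
Section~\ref{sec:game} with $r=\beta s$. Then $R-1\ge(q+1)^r\ge2^{\beta S}$. By
Lemma~\ref{lem:stop}, the answer to either problem determines whether
$\xi\in\mathcal L$. For a constant $C$ depending only on $\mathcal L$, the game has
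\[
 \text{dimension at most }3\beta s^2
 \qquad\text{and}\qquad
 n\le Cs^22^{Cm/s}\text{ vertices.}
\]
The game and $T$ are computable in time $(n+m)^{O(1)}$, with an exponent
independent of $s$.

With $s=m$, we get $n=O(m^2)$ and a polynomial-time reduction. By padding, \cls{E}
contains an \cls{EXPTIME}-complete language, and \cls{EXPTIME} is closed under
complement. This proves hardness.

Now take $\mathcal L$ and $\varepsilon$ from~\eqref{eq:hyp}. With $s=m$ again, space
$O(2^{\gamma\sqrt n})$ would decide $\mathcal L$ in space $O(2^{\varepsilon m})$ for
small enough $\gamma$. This proves item~2. For item~1, let $d\ge3\beta$ be fixed and
take $s=\lfloor\sqrt{d/(3\beta)}\rfloor\ge\sqrt{d/(12\beta)}$. The game has dimension
at most $d$, and $n=O(2^{Cm/s})$. Building and storing it takes space
$O(2^{\varepsilon m})$ if $d$ is large enough. Furthermore,
\[
 n^{\gamma\sqrt d}=O\bigl(2^{\gamma C\sqrt{12\beta}\,m}\bigr).
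\]
So any $\gamma\le\varepsilon/(C\sqrt{12\beta})$ gives a contradiction, and this
choice does not depend on $d$.\qed
\end{proof}

Every implementation solves the stopping problem. Conversely, if
$\cls{PSPACE}=\cls{EXPTIME}$, then survival times are computable in polynomial
space, and $\mu_t$ can again be represented by $t$. We obtain the following.

\begin{corollary}\label{cor:main}
An implementation with polynomial memory exists if and only if
$\cls{PSPACE}=\cls{EXPTIME}$. Assuming~\eqref{eq:hyp}, there is $\gamma>0$ such that
no implementation has memory $O(2^{\gamma\sqrt n})$ and, for every large enough fixed
$d$, none has memory $O(n^{\gamma\sqrt d})$ on games of dimension at most $d$.
\end{corollary}

\subsection{Discussion}

The table below collects the worst-case memory bounds.
\begin{center}
\begin{tabular}{l|c|c}
 \textbf{Representation}&\textbf{Fixed $d$}&\textbf{Any $d$}\\\hline
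 Lists, $k$-d trees, (covering) sharing trees&$n^{\Theta(d)}$&$2^{\Theta(n)}$\\
 Recomputation&$n^{O(\sqrt d)}$&$2^{O(\sqrt n)}$\\
 Any, assuming \eqref{eq:hyp}&$n^{\Omega(\sqrt d)}$&$2^{\Omega(\sqrt n)}$
\end{tabular}
\end{center}

By Corollary~\ref{cor:main}, any unconditional superpolynomial bound in the last
row would separate \cls{PSPACE} from \cls{EXPTIME}. In the other direction, an
implementation with memory $2^{o(\sqrt n)}$ would refute~\eqref{eq:hyp} and thereby
separate \cls{P} from \cls{PSPACE}. Indeed, $\cls{P}=\cls{PSPACE}$ implies
$\cls{E}=\cls{DSPACE}(2^{O(m)})$ by padding, and then~\eqref{eq:hyp} follows from
the space hierarchy theorem.

\section{The fixed point}\label{sec:fix}

In the games of Section~\ref{sec:lower}, the fixed point is empty and the hardness
lies in the iterates. We now show that the fixed point can always be queried in
polynomial space. The reason is that, in the limit, a counter only matters until
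its first reset.

In the \emph{relaxed game}, a reset switches the affected counters \emph{off} for
good, and counters that are off ignore increments. The even player loses if a
counter overflows, and infinite plays are judged by the parity condition. This is
a finite parity game. So the even player has one positional strategy $\sigma$ that
wins from all of her winning positions~\cite{EJ}.

\begin{lemma}\label{lem:relax}
For $c\in\BB$, we have $c\in\mu_*(v)$ if and only if the even player wins the
relaxed game from $(v,c)$.
\end{lemma}
\begin{proof}
If $c\in\mu_*(v)$, she has a strategy that avoids fatal positions forever. Its
plays satisfy the parity condition, as otherwise the counter of the largest
recurring priority would grow without bound. In the relaxed game, each counter is
off or has its true value. So the same strategy wins there.

Conversely, suppose she wins the relaxed game. She maintains a virtual vector,
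initially $c$. At each vertex $u$, she first raises it to a maximal vector among
those that are winning at $u$ and have the same counters off. She then follows
$\sigma$ if she owns $u$, and updates the virtual vector by the relaxed rules. The
virtual position is always winning. A counter that has never been reset is at most
its virtual value, so it does not overflow.

Suppose counter $i$ overflows after having been reset. Since its last reset, the
play has made $n_i+1$ visits to vertices of priority $2i-1$, and thus two visits to
the same such vertex $u$. Between these, there is no even priority at least $2i$.
Counters $1,\dots,i$ are already off, so no further counter is switched off and the
virtual vector does not decrease. It was maximal at the first visit to $u$, so it
is constant up to the second. This gives a cycle of the relaxed game that follows
$\sigma$ from a winning position and whose largest priority is odd, a
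contradiction.\qed
\end{proof}

\begin{theorem}\label{thm:fix}
Deciding whether $c\in\mu_*(v)$, given a game, $v$, and $c$, is
\cls{PSPACE}-complete.
\end{theorem}
\begin{proof}
Along a play of the relaxed game, the vector changes at most $n+d$ times. To find
the winning vertices for a vector $c$, first treat the vertices that would change
it. They are losing if they cause an overflow, and are decided by a recursive call
otherwise. Turning them into winning or losing sinks leaves an ordinary parity game
on $n$ vertices, which can be solved in polynomial space~\cite{Jur}. The recursion
has depth at most $n+d$, and Lemma~\ref{lem:relax} gives the upper bound.

Hardness is the usual encoding of a quantified formula in conjunctive normal form
(cf.~\cite{FH}). Each literal has its own counter, incremented by exactly two
vertices, and $c$ is the all-ones vector. For each variable in turn, the even
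player (if it is existential) or the odd player (if it is universal) makes one of
its literals false by passing through the first vertex of that literal. The odd
player then picks a clause. The even player picks one of its literals and passes
through the second vertex of that literal to a self-loop of priority $0$. An
overflow occurs exactly when this literal is false.\qed
\end{proof}

\section{Conclusion}

In the downset-based iteration for parity games, a change of data structure can
lower the worst-case memory from $n^{\Theta(d)}$ to $n^{O(\sqrt d)}$, and from
$2^{\Theta(n)}$ to $2^{O(\sqrt n)}$. Assuming~\eqref{eq:hyp}, it can improve only the
constants in these exponents. The lower bound concerns the synchronous iteration.
It does not apply to solvers that skip the iterates, as Theorem~\ref{thm:fix}
shows.

Three questions remain. Algorithm~\ref{alg:eval} is far too slow for practical use,
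and we do not know whether memory $n^{o(d)}$ is compatible with time $n^{O(d)}$. We
have not determined the constant in front of $\sqrt d$. Finally, it would be useful
to know whether the lower bound extends to worklist variants, which update one
vertex at a time.

\end{document}
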